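# Learning Boolean Functions of Total Influence $I$ under the Uniform Distribution in Time $2^{O(I/\epsilon)}\mathrm{poly}(n)$ with Membership Queries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give a randomized algorithm that learns every boolean function of $n$ variables and total influence at most $I$, where $I\ge1$, to error $\epsilon$ under the uniform distribution in time $2^{O(I/\epsilon)}\mathrm{poly}(n)$. The algorithm makes $2^{O(I/\epsilon)}\log n$ membership queries, all chosen in advance, and outputs a boolean circuit. The exponent $O(I/\epsilon)$ is optimal. For constant $\epsilon$, the best earlier running time we know of is $2^{O(I\log I)}\mathrm{poly}(n)$ [16]. In particular, functions of total influence $O(\log n)$ can now be learned to any constant error in polynomial time.

It follows that every boolean function of total influence at most $I$ agrees with a circuit of size $2^{O(I/\epsilon)}$ on all but an $\epsilon$ fraction of its inputs. Both the time bound and the circuit bound would follow from the Fourier entropy-influence conjecture [10]. We obtain them without proving that conjecture, since our hypothesis is not a sparse polynomial.

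Our starting point is the paper of Angluin, Hellerstein and Karpinski [1]. They learn $k$-DNF/CNF formulas exactly, with membership queries alone, in time $O((2n)^{2k})$, and they ask which other classes can be learned with queries and whether randomization helps. A $k$-DNF/CNF formula has total influence at most $k$. We show that for approximate learning this property alone gives a running time singly exponential in $k$. No assumption on the representation of the target is needed.

Like the main algorithm of [1], ours works with projections of the target. We divide the variables at random into $m=O(I/\epsilon)$ blocks, so that a typical projection onto one block is simple. To evaluate the target at $x$, we learn its projection onto the first block from a few values. We obtain these values by treating the second block in the same way, and so on. After $m$ steps the points we need no longer depend on $x$, and so they can be queried in advance.

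This recursion can afford only constant branching per block on average, and there are two obstacles. First, small Fourier coefficients of a projection are expensive to estimate, but discarding them in every block causes too much error. We compute them from cheaper approximations of the target, in such a way that the errors add and are never multiplied. Second, finding the variables that matter to a projection ordinarily costs a factor $\log n$. We share this work among nearby branches of the recursion, so that the factor is paid once.

## 2 Preliminaries

Let $V$ be a set of $n\ge2$ variables taking values in $\{-1,1\}$. A function on $\{-1,1\}^V$ is *boolean* if its values are $\pm1$. Probabilities and $L_p$ norms refer to the uniform distribution, and $\|\cdot\|$ is the $L_2$ norm. We write $\mathrm{dist}(f,h)=\Pr[f\ne h]$. A *membership oracle* returns the value of a function at a specified point. Queries are *nonadaptive* if they do not depend on earlier answers.

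Every real function has an expansion $F=\sum_S\hat F(S)\chi_S$, where $\chi_S$ is the product of the variables in $S$. Let $D_vF=\sum_{S\ni v}\hat F(S)\chi_S$. This is half the difference between $F(x)$ and the value of $F$ with $v$ negated. The *total influence* of $F$ is
$$\mathrm{Inf}(F)=\sum_v\|D_vF\|^2=\sum_S|S|\hat F(S)^2 .$$

Let $\mathrm{clip}(u)$ be the point of $[-1,1]$ nearest to $u$. For $u\ge0$ and $0<\tau\le\infty$, let
$$\mathrm{hub}_\tau(u)=2\int_0^u\min(t,\tau)\,dt .$$
This function is convex and increasing. It satisfies $\mathrm{hub}_\tau(u+u')\le2\,\mathrm{hub}_\tau(u)+2\,\mathrm{hub}_\tau(u')$ and
$$\min(u^2,\tau u)\le \mathrm{hub}_\tau(u)\le\min(u^2,2\tau u)\le2\tau^{2/3}u^{4/3}.$$

We use three standard facts.

- **Hypercontractivity** [19]. If $\Pi$ is the projection onto the characters $\chi_S$ with $|S|\le d$, then $\|\Pi F\|\le3^{d/2}\|F\|_{4/3}$.
- **Polynomial approximation** [6]. For a fixed infinitely differentiable function $p$ on $[0,1]$, there are polynomials $p_t$ of degree at most $t$ with $\max|p-p_t|=O(t^{-6})$. Since they are uniformly bounded on $[0,1]$, the absolute values of the coefficients of $p_t$ sum to $2^{O(t)}$.
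- **Sample means** [7]. The mean $\bar X$ of $N$ independent copies of a random vector $X\in\mathbb R^D$ satisfies $\mathbf E|\bar X-\mathbf EX|^2\le(A/N)\,\mathbf E|X|^2$. Here $A=1$ for the Euclidean norm and $A=O(\log 2D)$ for the maximum norm.

## 3 Previous results

The low-degree algorithm of Linial, Mansour and Nisan [18] learns functions of total influence $I$ from uniform examples in time $n^{O(I/\epsilon)}$. Friedgut [9] proved that such a function is $\epsilon$-close to a function of $2^{O(I/\epsilon)}$ variables. Combined with the membership query algorithm of Kushilevitz and Mansour [17], this gives time $2^{O(I^2/\epsilon^2)}\mathrm{poly}(n)$.

Kelman, Kindler, Lifshitz, Minzer and Safra [16] reduced the exponent to $O(I\log I)$ for constant $\epsilon$, by showing that the spectrum is concentrated on $2^{O(I\log I)}$ characters. Their learning result also holds in the agnostic model. The conjecture of Friedgut and Kalai [10] would give concentration on $2^{O(I/\epsilon)}$ characters. See [20] for recent work on it.

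More is known for particular classes. Jackson [14] learns DNF formulas in polynomial time under the uniform distribution with membership queries, and a recent preprint [8] treats the agnostic version of that problem. Functions of small maximum sensitivity are studied in [12,13]. Bounds for monotone functions and constant-depth circuits are compared with ours in Section 7.

Several of our tools are borrowed. The use of hypercontractivity in Lemma 2 follows [9,15]. The operation in Lemma 1 is built from soft thresholding of groups of coordinates, as in [23]. It is modeled on transport schemes for conservation laws [4], and the lemma is the corresponding entropy inequality. The averages in Section 6 are multilevel Monte Carlo estimates [11], whose application to repeatedly nested expectations is studied in [21].

## 4 An idealized algorithm

We first describe an algorithm that is allowed to compute expectations exactly. Let $m$ be a power of two. The algorithm works with sequences $(a_1,\ldots,a_m)$, and we set $a_b=0$ for $b\le0$. We call the index $b$ the *budget*. Terms with smaller budgets will be cheaper to compute.

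### Delaying the small parts of a vector

Fix thresholds $\infty=\tau_{-1}>\tau_0>\tau_1>\cdots$ tending to zero, and nonnegative integer *delays* $d_0,d_1,\ldots$. For a vector $a$ in a Euclidean space, its $k$-th *layer* is
$$\phi_k(a)=\beta_k(\|a\|)\frac a{\|a\|},\qquad\text{where}\quad\beta_k(u)=\min(u,\tau_{k-1})-\min(u,\tau_k),$$
with $\phi_k(0)=0$. The layers sum to $a$. Since $\beta_k$ is nonnegative and 1-Lipschitz and $\beta_k(0)=0$, the law of cosines shows that $\phi_k$ is 1-Lipschitz.

The procedure Delay replaces a sequence $(a_b)$ by
$$a'_b=\sum_{k\ge0}\phi_k(a_{b-d_k}).$$

**Lemma 1** *For every vector $\alpha$,*
$$\sum_{b=1}^m\|a'_b-\alpha\|^2\le\sum_{b=1}^m\|a_b-\alpha\|^2+\sum_{k\ge0}d_k\,\mathrm{hub}_{\tau_{k-1}}(\|\alpha\|).$$

*Proof.* The function $\Phi_k(a)=\int_0^{\|a\|}\beta_k$ is convex with gradient $\phi_k$, and $\sum_k\Phi_k(a)=\|a\|^2/2$. Hence the quantities
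$$\Delta_k(p,q)=\Phi_k(p)-\Phi_k(q)-\langle\phi_k(q),p-q\rangle$$
are nonnegative and sum to $\|p-q\|^2/2$. Expanding the definition gives
$$\langle\phi_k(q)-\phi_k(\alpha),u\rangle=\Delta_k(\alpha+u,\alpha)+\Delta_k(\alpha,q)-\Delta_k(\alpha+u,q).$$
Take $u=a'_b-\alpha$ and $q=a_{b-d_k}$, drop the last term, and sum over $k$. The left side sums to $\|u\|^2$, and the first term on the right sums to $\|u\|^2/2$. Therefore
$$\|a'_b-\alpha\|^2\le2\sum_k\Delta_k(\alpha,a_{b-d_k}).$$
Now sum over $b$. For fixed $k$, each of $a_1,\ldots,a_m$ appears at most once, and at most $d_k$ terms have a nonpositive index. Each of those terms equals $2\Phi_k(\alpha)\le\mathrm{hub}_{\tau_{k-1}}(\|\alpha\|)$. ∎

The old error has coefficient exactly one in this bound, and the additional term depends only on $\alpha$. We can therefore apply Delay many times without knowing anything about the intermediate sequences.

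### Processing one block

Assign each variable independently and uniformly to one of the blocks $V_0,\ldots,V_{m-1}$. A *window* for block $i$ is an interval of blocks $[s,i]$ with $s=2^e\lfloor i/2^e\rfloor$ for some integer $e\ge0$. Its length is $\ell=i-s+1$. The longest window is $[0,i]$ and the shortest is $[i,i]$. A *context* for a window is an assignment to all variables outside it.

We define a transformation $\Psi_i$ of sequences $(F_b)$ of functions with values in $[-1,1]$. For an assignment $y$ to the variables outside $V_i$, expand the projection of $F_b$ onto $V_i$ as
$$F_b(y,z)=\sum_{S\subseteq V_i}a_b(S,y)\chi_S(z).$$
The constant coefficients are left alone. For each $j\ge1$, the coefficients with $|S|=j$ form a sequence of *arrays*, with norm $\|c\|^2=\mathbf E_y\sum_Sc(S,y)^2$. This sequence passes through the following stages.

**The base stage.** For each $S$ and $y$, apply Delay to the real sequence $a_b(S,y)$, with $\tau_k=2^{-(j+k)}$ and $d_k=(j+k)^2$. We call $t=j+k$ the *grade* of a base layer. The resulting entries lie in $[-1,1]$.

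**The window stages.** Take the windows $[s,i]$ from longest to shortest. For each window there is one stage for each *position* $r=1,\ldots,j$, in that order. The stage acts separately in each context, where norms are computed by averaging over the blocks $s,\ldots,i-1$. It has three steps.

1. Divide each array of the sequence by the larger of 1 and its norm.
2. The *slice* of a variable $v$ is the part of the array indexed by sets whose $r$-th smallest element is $v$. For each $v$, apply Delay to the sequence of its slices, with
$$\tau_k=2^{-\kappa(\ell+k)-j},\qquad d_0=0,\qquad d_k=\ell+k\quad(k\ge1).$$
3. Clip every entry.

Here $\kappa$ is a positive integer constant fixed in Lemma 2. Let $c_b$ denote the arrays after the last stage. Then
$$(\Psi_iF)_b(y,z)=\mathrm{clip}\Big(a_b(\emptyset,y)+\sum_{S\ne\emptyset}c_b(S,y)\chi_S(z)\Big).$$

Let $\tilde f$ be the function computed by the oracle. The idealized algorithm sets $G^m_b=\tilde f$ for $1\le b\le m$, computes $G^i=\Psi_iG^{i+1}$ for $i=m-1,\ldots,0$, and outputs $\bar G=\frac1m\sum_bG^0_b$.

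## 5 Accuracy of the idealized algorithm

We will apply Lemma 1 with $\alpha$ taken from a smoothed version of the target. For $v\in V_i$ and a window $[s,i]$, let $w_{v,s}(F)$ be the $L_2$ norm of $D_vF$ over the variables in the window. It is a function of the context.

**Lemma 2** *There is a constant $\kappa$ with the following property. Let $f$ be boolean with $\mathrm{Inf}(f)\le I$. Then there is a function $g$ with values in $[-1,1]$, independent of the partition into blocks, such that:*

*(a) $\|g-f\|^2=O(I/m)$ and $\mathrm{Inf}(g)\le I$.*

*(b) The expectation over the partition of $\sum_S\hat g(S)^2\sum_i|S\cap V_i|^{12}$ is $O(I)$.*

*(c) For every variable $v$, window $[s,i]$ of length $\ell$, and integer $t\ge\ell$,*
$$\mathbf E\big[\mathrm{hub}_{2^{-\kappa t}}(w_{v,s}(g))\ \big|\ v\in V_i\big]=O(t^{-12})\,\|D_vf\|^2,$$
*where the expectation is over the partition and the context.*

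*Proof.* Let $T$ be the noise operator that multiplies $\chi_S$ by $e^{-|S|/m}$. It is an average of translations of the cube. Fix an infinitely differentiable $p:[0,1]\to[0,1]$ that is 0 on $[0,1/e]$ and 1 on $[1/2,1]$. Set
$$g_0=p(T)f,\qquad g_1=\mathrm{clip}(g_0),\qquad g=Tg_1 .$$

The function $g_0$ has degree less than $m$, and it has the same coefficients as $f$ up to degree $m\ln2$. Thus
$$\|g-f\|\le\|g_0-f\|+\|Tf-f\|=O(\sqrt{I/m}).$$
Clipping does not increase $|D_v|$ at any point, so $\mathrm{Inf}(g)\le\mathrm{Inf}(g_1)\le\mathrm{Inf}(g_0)\le I$. This proves (a).

For fixed $S$, the expectation of $\sum_i|S\cap V_i|^{12}$ is $O(|S|(1+|S|/m)^{11})$, by the moments of the binomial distribution. Since $\hat g(S)=e^{-|S|/m}\hat g_1(S)$, the quantity in (b) is $O(\mathrm{Inf}(g_1))$.

For a fixed partition, the average over contexts of $\mathrm{hub}_\tau(w_{v,s}(F))$ is convex in $F$, invariant under translations, and not increased by clipping. It therefore suffices to prove (c) for $g_0$. Let $\Pi$ project onto the characters having at most $8t$ variables in the window. Write $D_vg_0=X+Y$, where
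$$X=\Pi\,p_t(T)D_vf,\qquad Y=\Pi\,(p-p_t)(T)D_vf+(1-\Pi)D_vg_0 .$$

If $v\in S$ and $|S|<m$, the number of other elements of $S$ in the window is binomial with mean at most $t$. It reaches $8t$ with probability at most $2^{-8t}$. Hence $\mathbf E\|Y\|^2=O(t^{-12})\|D_vf\|^2$.

Since $f$ is boolean, $\|D_vf\|_{4/3}^{4/3}=\|D_vf\|^2$. The operator $p_t(T)$ has norm $2^{O(t)}$ on $L_{4/3}$. Apply hypercontractivity in each context. It follows that the window norm $\nu$ of $X$ satisfies $\mathbf E\,\nu^{4/3}\le2^{O(t)}\|D_vf\|^2$.

Finally, use $\mathrm{hub}_\tau(u)\le2\tau^{2/3}u^{4/3}$ for $X$ and $\mathrm{hub}_\tau(u)\le u^2$ for $Y$. The left side of (c) is at most
$$\big(2^{O(t)-2\kappa t/3}+O(t^{-12})\big)\|D_vf\|^2 .$$
This gives (c) for a sufficiently large $\kappa$. ∎

**Lemma 3** *For every boolean $f$ with $\mathrm{Inf}(f)\le I$,*
$$\big(\mathbf E\|\bar G-f\|^2\big)^{1/2}\le\|\tilde f-f\|+O(\sqrt{I/m}).$$

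*Proof.* Take $g$ from Lemma 2, and follow the sum over $b$ of the squared distances to $g$. By Parseval's identity, we may measure these distances on the arrays while block $i$ is being processed. Let $\alpha_S=\alpha_S(y)$ be the coefficients of the projection of $g$ onto $V_i$.

Normalization and clipping are projections onto convex sets that contain the corresponding part of $g$. They do not increase the distances. Each use of Delay adds at most the last term in Lemma 1. We show that these additions have expected total $O(I)$.

*Window stages.* Fix a window, a context, and $v\in V_i$. Let $\nu_{j,r}$ be the norm of the slice of $v$ in the array of $g$ with degree $j$ and position $r$. Then $\sum_{j,r}\nu_{j,r}^2=w^2$, where $w=w_{v,s}(g)$. Since $\sum_jj2^{-j}=2$,
$$\sum_{j,r}\mathrm{hub}_{\tau2^{-j}}(\nu_{j,r})\le\min(w^2,4\tau w)\le4\,\mathrm{hub}_\tau(w).$$
The addition due to $v$ and this window is thus at most $4\sum_{t\ge\ell}(t+1)\,\mathrm{hub}_{2^{-\kappa t}}(w)$. A block has at most $t$ windows of length at most $t$. By Lemma 2(c), the expected total over all variables and windows is $O(I)$.

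*Base stages.* The addition for block $i$ is at most
$$\mathbf E_y\sum_{S\ne\emptyset}\Big(|S|^2\alpha_S^2+\sum_{t\ge2}t^2\,\mathrm{hub}_{2^{1-t}}(|\alpha_S|)\Big).$$
The first terms total $O(I)$ by Lemma 2(b). It remains to show that, for each $t$,
$$\mathbf E\sum_i\sum_{S\neq\emptyset}\mathrm{hub}_{2^{1-t}}(|\alpha_S|)=O(It^{-4}).\tag{1}$$

Put $t'=\lfloor t^{1/3}\rfloor$ and $\theta=2^{-\kappa t'}$. For fixed $i$ and $y$, call $v$ *strong* if $\sum_{S\ni v,\,|S|\le t'}\alpha_S^2>\theta^2$. There are at most $t'/\theta^2$ strong variables. We divide the sets $S$ into three kinds.

- Sets with more than $t'$ elements contribute $O(It'^{-12})$ to (1), by Lemma 2(b).
- The other sets that contain a variable which is not strong contribute at most $\sum_v\min(w_{v,i}(g)^2,\theta^2)\le\sum_v\mathrm{hub}_\theta(w_{v,i}(g))$ for each $i$ and $y$. By Lemma 2(c), their total is $O(It'^{-12})$.
- There are $2^{O(t^{2/3})}$ remaining sets, and each contributes at most $2^{2-t}$. If there is any such set, then $\sum_vw_{v,i}(g)^2\ge\theta^2$. Their contribution is therefore at most $2^{O(t^{2/3})-t}\sum_vw_{v,i}(g)^2$, which totals at most $2^{O(t^{2/3})-t}I$.

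This proves (1). Consequently
$$\mathbf E\sum_b\|G^0_b-g\|^2\le m\|\tilde f-g\|^2+O(I).$$
Divide by $m$, and use convexity, the triangle inequality, and Lemma 2(a). ∎

## 6 Learning functions of small total influence with membership queries

**Theorem 4** *There is a randomized algorithm that takes $n\ge2$, $I\ge1$, $0<\epsilon<1$ and a membership oracle for a boolean function $\tilde f$, makes $2^{O(I/\epsilon)}\log n$ nonadaptive queries, runs in time $2^{O(I/\epsilon)}\mathrm{poly}(n)$, and outputs a circuit $h$ with the following property. For every boolean $f$ with $\mathrm{Inf}(f)\le I$,*
$$\mathbf E\,\mathrm{dist}(h,f)\le5\,\mathrm{dist}(\tilde f,f)+\epsilon .$$

The case $\tilde f=f$ is the result stated in the introduction. In that case, Markov's inequality and repetition turn the expected error into a guarantee with high probability in the usual way.

We prove the theorem by simulating the idealized algorithm. Fix the partition. For *levels* $\lambda=0,\ldots,L$, we construct random approximations $H^{i,\lambda}$ of $G^i$ with values in $[-1,1]$. We set $H^{i,0}=0$, and $H^{m,\lambda}=G^m$ for $\lambda\ge1$.

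Two further integer constants, $K$ and $C$, will be chosen sufficiently large, in that order. Constants hidden in the error estimates do not depend on them.

### Multilevel averages

Let $X^0=0,X^1,\ldots,X^\lambda$ be vector-valued functions of a random sample, and suppose we have a sequence of independent samples. For each $1\le\lambda'\le\lambda$, average $X^{\lambda'}-X^{\lambda'-1}$ over the first $N16^{\lambda-\lambda'}$ samples. The sum of these averages is the *multilevel average with parameter $N$*. It estimates $\mathbf EX^\lambda$.

Write $\mathrm{rms}(Y)=(\mathbf EY^2)^{1/2}$. By the bound on sample means, the rms error of the multilevel average is at most
$$\sqrt{A/N}\ \sum_{\lambda'=1}^\lambda4^{\lambda'-\lambda}\,\mathrm{rms}\big(|X^{\lambda'}-X^{\lambda'-1}|\big).\tag{2}$$
The functions may depend on other randomness that is independent of the samples. By Minkowski's inequality, (2) then holds with rms taken over that randomness as well.

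### Gates

Consider a window stage with position $r$, and write $S_r$ for the $r$-th smallest element of $S$. For a vector $c=(c_S)$, define
$$M(c)=\Big(\Big(\sum_{S:\,S_r=v}c_S^2\Big)_{v\in V_i},\ \sum_Sc_S^2\Big).$$
If all entries lie in $[-1,1]$, then $|M(c)-M(c')|_2\le4|c-c'|_1$.

Fix a context, and let $(\mu,\sigma)$ be the window average of $M$ applied to the input array $c_b$. Define the *gates*
$$\gamma_{k,b}(v)=\frac{\beta_k(u_v)}{Ru_v}\in[0,1],\qquad\text{where}\quad R=\max(1,\sqrt\sigma),\quad u_v=\frac{\sqrt{\mu_v}}R.\tag{3}$$
The gate is 0 if $u_v=0$. The output of the stage is then
$$c'_b(S,y)=\mathrm{clip}\Big(\sum_k\gamma_{k,b-d_k}(S_r)\,c_{b-d_k}(S,y)\Big).\tag{4}$$

**Lemma 5** *Suppose gates $\hat\gamma_{k,b}$ are computed by (3) from a pair $(\hat\mu,\hat\sigma)$ with $\hat\mu\ge0$ and $\sum_v\hat\mu_v\le\hat\sigma$, at Euclidean distance $\omega$ from $(\mu,\sigma)$. Then at most $\tau_k^{-2}$ of them are nonzero, and*
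$$\Big(\sum_v\big(\hat\gamma_{k,b}(v)-\gamma_{k,b}(v)\big)^2\mu_v\Big)^{1/2}\le5\omega/\tau_k .$$

*Proof.* We have $\sum_v\hat u_v^2\le1$, and a nonzero gate requires $\hat u_v>\tau_k$. This gives the first claim.

Let $\psi(u)=\beta_k(u)/u$, with $\psi(0)=0$. Then
$$|\hat\gamma_{k,b}(v)-\gamma_{k,b}(v)|\sqrt{\mu_v}\le|1/\hat R-1/R|\sqrt{\mu_v}+|\psi(\hat u_v)-\psi(u_v)|\,u_v .$$
The first terms have Euclidean norm at most $|\hat R-R|\le\omega$. The second term vanishes unless $\max(u_v,\hat u_v)>\tau_k$. In that case it is at most $2|\hat u_v-u_v|\le2|\hat u_v^2-u_v^2|/\tau_k$. The vector $(\hat u_v^2-u_v^2)_v$ has norm at most $|\hat\mu-\mu|_2+|\hat\sigma-\sigma|\le2\omega$. ∎

### The subprocedures

Fix $i$ and $\lambda\ge1$, and write $F^{\lambda'}=H^{i+1,\lambda'}$. Each degree $j$ is treated separately.

After the last window stage we add a *readout stage* with window $[i,i]$. This stage only evaluates the arrays. Each window stage and each readout stage has two independent sample sequences of its own, which are reused for all points, budgets, layers and levels.

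- A *window sample* is a uniform assignment to the blocks $s,\ldots,i-1$.
- A *block sample* is a uniform assignment $z$ to $V_i$, together with a set $E$ that contains each variable of $V_i$ independently with probability $1/4$. We write $z^E$ for $z$ with the variables of $E$ negated.

**Findlayer** estimates the base layer of grade $t$ of $F=F^{\lambda'}_{b'}$ at $y$, on the sets contained in a given list $\Lambda\subseteq V_i$. It takes a parameter $N$. Let $a_S$ be the coefficients of $F(y,\cdot)$, and put
$$\iota_v=\mathbf E\big[F(y,z)F(y,z^E)(\tfrac14-\mathbf 1_{v\in E})\big]=\tfrac34\sum_{S\ni v}2^{-|S|}a_S^2 .$$

The procedure estimates $\iota_v$ for each $v\in\Lambda$. It lets $U$ consist of the $2\cdot8^t$ variables with the largest estimates, or of all of $\Lambda$ if there are fewer. For each $j$-subset $S$ of $U$, it estimates $a_S=\mathbf E[F(y,z)\chi_S(z)]$, clips the estimate, and returns its layer of grade $t$. For all other sets it returns zero. Every estimate is a multilevel average over block samples, with parameter $N$, formed from $F^0_{b'},\ldots,F^{\lambda'}_{b'}$.

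**Findarray** takes a window or readout stage with window $[s,i]$, a point $y$, a budget $b$, a level $\lambda'\le\lambda$, and an integer $k\ge0$. It estimates the input array of the stage at budget $b$, starting from $F^{\lambda'}$. For the earlier stages it always uses the gates estimated at level $\lambda$.

For each $1\le\delta<b$, it forms a list $\Lambda_\delta$. If the stage is among the first $j$ window stages, then $\Lambda_\delta=V_i$. Otherwise $\Lambda_\delta$ consists of the variables that have, in one of the $j$ preceding stages, a nonzero gate $\hat\gamma_{k',b''}$ with
$$b-\delta\le b''\qquad\text{and}\qquad b''+d_{k'}\le b .$$

Let $Z_0=\lceil\log_2n\rceil$. For $s>0$, let $Z_s$ be the largest power of two dividing $s$. For every $\delta$, and every grade $t\ge j$ with $t^2\le\delta$, the procedure calls Findlayer on $F^{\lambda'}_{b-\delta}$ with list $\Lambda_\delta$ and parameter
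$$N=Z_s\,2^{C(\ell+k+\delta)}.$$
It assembles these layers as in the base stage, and passes them through the earlier window stages by (4). It returns the resulting vector of budget $b$, denoted $\hat c^{\lambda'}(y)$. At level 0 this vector is zero.

**Findgates** estimates the gates $\gamma_{k,b}$ of a stage in a given context. It forms the multilevel average of $M(\hat c^0),\ldots,M(\hat c^\lambda)$ over window samples, with parameter $2^{C(\ell+k+j)}$. It projects the result onto the convex cone $\{\mu\ge0,\ \sum_v\mu_v\le\sigma\}$ and applies (3).

To compute $H^{i,\lambda}_b(y,z)$, we call Findarray at the readout stage of every degree $j\le\sqrt m$, with $\lambda'=\lambda$ and $k=0$. Higher degrees vanish because of their base delays. We estimate the constant coefficient by a multilevel average with parameter $2^C$, using one more sequence of block samples. We then evaluate the resulting polynomial at $z$ and clip.

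### The error of the simulation

For a random sequence of functions or arrays, let
$$\|X\|_*=\max_bK^{-b}\big(\mathbf E\|X_b\|^2\big)^{1/2}.$$

**Lemma 6** *For suitable constants $K$ and $C$, we have $\|H^{i,\lambda}-G^i\|_*\le4^{m-i}2^{-\lambda}$ for all $i$ and $\lambda$.*

*Proof.* The cases $\lambda=0$ and $i=m$ are immediate. We use downward induction on $i$. Put $\eta_{\lambda'}=4^{m-i-1}2^{-\lambda'}$ and $\eta=\eta_\lambda$. Below, rms is taken over the samples and a uniform point. The induction hypothesis gives
$$\mathrm{rms}\big(F_b^{\lambda'}-F_b^{\lambda'-1}\big)\le3\eta_{\lambda'}K^b .\tag{5}$$

In the norm $\|\cdot\|_*$, Delay has Lipschitz constant at most $\sum_kK^{-d_k}$. A window stage thus has constant at most $1+2^{-\ell}$. The windows have distinct lengths, so the window stages of degree $j$ together have constant at most $e^j$. For large $K$, the Lipschitz constant of $\Psi_i$ is therefore at most
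$$1+\sum_je^j\sum_{t\ge j}K^{-t^2}\le3 .$$
It now suffices to show that
$$\|H^{i,\lambda}-\Psi_iF^\lambda\|_*\le\eta .\tag{6}$$

*Error of Findlayer.* Let $\omega$ be the largest error in the estimates of $\iota_v$ and $a_S$, over all $v\in\Lambda$ and all $j$-subsets $S$ of $\Lambda$. These estimates are defined even if the procedure does not compute them.

If the true layer is nonzero at $S$, then $|a_S|>2^{-t}$, so $\iota_v\ge\frac348^{-t}$ for all $v\in S$. Since $\sum_v\iota_v\le3/8$, fewer than $2\cdot8^t$ variables have $\iota_v\ge\frac148^{-t}$. Thus, if $\omega\le\frac148^{-t}$, every such $S\subseteq\Lambda$ lies in $U$.

The true layer has $\ell_1$ norm at most $2^t$, and $U$ has $2^{O(t^2)}$ subsets of size $j$. In all cases, then, the $\ell_1$ error over the subsets of $\Lambda$ is at most $2^{O(t^2)}\omega$. The list is independent of the samples of the current stage. By (2) for the maximum norm, and (5), the rms of this error is at most
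$$2^{O(t^2)}\sqrt{\log(2+|\Lambda|)/N}\ \ \eta_{\lambda'}K^{b'} .\tag{7}$$

*Error of Findarray.* Let $c^{\lambda'}(y)$ be the vector obtained from the exact base layers of $F^{\lambda'}$, using the same estimated gates. We need three observations about the base layers of $F^{\lambda'}_{b-\delta}$.

First, their entries at sets $S\not\subseteq\Lambda_\delta$ do not affect $c^{\lambda'}$. Some $S_r$ lies outside the list, and one of the $j$ preceding stages has position $r$. In that stage, every gate that could pass the entry on to budget $b$ is zero.

Second, $\log(2+|\Lambda_\delta|)=O(\delta Z_s)$. This is clear if $s=0$. If $s>0$, the preceding stages have windows starting no earlier than $s-Z_s$, and so of length at most $2Z_s$. The list involves at most $j(\delta+1)^2$ families of gates, all with $k'\le\delta$, and we have $j\le\delta$. Lemma 5 bounds the size of each family.

Third, a change in one entry of one of these layers changes the corresponding entry of $c^{\lambda'}$ by at most $2^{O(\delta)}$ times as much. Indeed, gates are at most 1 and clipping is 1-Lipschitz. The number of ways to choose one layer in each window stage, with total delay at most $\delta$, is at most $2^\delta\prod(1+2^{-\ell})\le2^\delta e^j$.

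Sum (7) over the grades and over $\delta\ge j$. For large $C$, these observations give
$$\mathrm{rms}\big(|\hat c^{\lambda'}-c^{\lambda'}|_1\big)\le2^{-C(\ell+k+j)/3}\,\eta_{\lambda'}K^b .\tag{8}$$

An exact layer of grade $t$ has at most $4^t$ nonzero entries. So the $\ell_1$ distance between two such layers is at most $2^{t+1}$ times the $L_2$ distance between the projections they come from. By (5) and the third observation, for large $K$,
$$\mathrm{rms}\big(|c^{\lambda'}-c^{\lambda'-1}|_1\big)\le\sum_{\delta\ge1}2^{O(\delta)}\eta_{\lambda'}K^{b-\delta}\le\eta_{\lambda'}K^b .\tag{9}$$

*Error of Findgates.* By (8) and (9), $\mathrm{rms}(|\hat c^{\lambda'}-\hat c^{\lambda'-1}|_1)\le4\eta_{\lambda'}K^b$. The functions $\hat c^{\lambda'}$ are independent of the window samples of the current stage. Apply (2) for the Euclidean norm, and then (8) at level $\lambda$. The multilevel average differs from the window average of $M(c^\lambda)$ by
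$$O\big(2^{-C(\ell+k+j)/3}\big)\,\eta K^b$$
in rms. Projection onto the cone does not increase this error.

The arrays $c^\lambda$ are the input of the stage when the exact base layers of $F^\lambda$ are run through the earlier estimated gates. On this input, compare the exact stage with the stage that uses estimated gates. By Lemma 5, for large $C$ their outputs differ in $\|\cdot\|_*$ by at most
$$\sum_k\frac5{\tau_k}\,O\big(2^{-C(\ell+k+j)/3}\big)\,\eta\ \le\ 2^{-\ell}8^{-j}\eta/8 .$$

*Total error.* Replace the estimated stages by exact ones, one at a time, beginning with the last. Each difference is amplified by at most $e^j$ in the exact stages that follow it. The total over all degrees and stages is at most $\sum_jj(e/8)^j\,\eta/8\le\eta/8$.

For large $C$, the readout errors total at most $\eta/8$ by (8), and the error of the constant coefficient is at most $\eta/8$ by (2) and (5). This proves (6), even with $\eta/2$ on the right. ∎

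Choose $L=O(m)$ so that $(4K)^m2^{-L}\le2^{-m}$. Then each $H^{0,L}_b$ is within $2^{-m}$ of $G^0_b$ in rms.

The slack in (6) allows finite precision. For each $y$, every array $c^\lambda$ has $2^{O(m)}$ nonzero entries, and $\eta\ge2^{-L}$. We may therefore round the gates downward, and round the values of $H^{i,\lambda}$, to $O(m)$ bits. Zero gates remain zero. All other computations are rational.

### The cost of the simulation

**Lemma 7** *The samples determine a set of $2^{O(m)}\log n$ points with the following property. Given the values of $\tilde f$ on this set, $H^{0,L}_b(x)$ can be computed for any $b$ and $x$ in time $2^{O(m)}\mathrm{poly}(n)$.*

*Proof.* An evaluation of $H^{i,\lambda}_b$ calls functions $H^{i+1,\lambda'}_{b'}$ with $\lambda'\le\lambda$ and $b'\le b$. Each call overwrites a window $[s,i]$ of the current point with a string made of one window sample and one block sample. Call this string a *segment*.

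The evaluation uses only gates $\hat\gamma_{k,b''}$ with $b''+d_k\le b$. Hence $k+\delta\le b-b'$ in every call of Findlayer, and also $r\le j\le\delta$. Given $i,s,b,b',\lambda,\lambda'$, the segment therefore belongs to a fixed collection of size
$$Z_s\,2^{O(\ell+(b-b')+(\lambda-\lambda'))}.\tag{10}$$
This collection does not depend on the current point or on $\tilde f$.

Consider a chain of recursive calls starting from $H^{0,L}_b(x)$. The right endpoints of its windows increase. Say that a segment *survives* if all later segments start strictly to the right of its start. The last segment to write any given block survives. The current point is thus determined by $x$ and the surviving segments.

The surviving segments have total length at most $3m$. To see this, let $[s,i]$ and $[s',i']$ be consecutive survivors. If $s'>i$, then $i-s+1\le s'-s$. Otherwise $s<s'\le i$. Either $s=0$ or $s'<s+Z_s$, and in both cases $Z_{s'}$ divides $s'-s$. Then
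$$i<i'<s'+Z_{s'}\le s'+(s'-s),$$
so $i-s+1\le2(s'-s)$. Summing these bounds, and allowing $m$ for the last survivor, gives the claim.

The endpoints of the survivors can be chosen in at most $4^m$ ways. Their budgets and levels form nonincreasing sequences of length $O(m)$ with entries $O(m)$, so there are $2^{O(m)}$ choices for these. The starts are distinct, so the product of the factors $Z_s$ is at most $2^m\lceil\log_2n\rceil$. Multiplying the bounds (10), we find that only $2^{O(m)}\log n$ distinct points can occur at any depth of the recursion.

At depth $m$ every block has been overwritten, so the possible points do not depend on $x$. They form the required set, and the preceding description enumerates them.

We store each value of $H^{i,\lambda}_b$ when it is first computed. Apart from its recursive calls, an evaluation takes time $2^{O(m)}\mathrm{poly}(n)$. In particular, Findlayer examines only $2^{O(t^2)}$ sets, and $t^2\le m$. ∎

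*Proof of Theorem 4.* The algorithm draws the partition and the samples, and queries the points of Lemma 7. It builds the answers into a circuit for the sign $h$ of $\bar H=\frac1m\sum_bH^{0,L}_b$. By Lemmas 3 and 6,
$$\big(\mathbf E\|\bar H-f\|^2\big)^{1/2}\le2\sqrt{\mathrm{dist}(\tilde f,f)}+O(\sqrt{I/m})+2^{-m}.$$
Now use $\mathrm{dist}(h,f)\le\|\bar H-f\|^2$ and $(a+a')^2\le\frac54a^2+5a'^2$. A sufficiently large $m=O(I/\epsilon)$ gives the theorem. ∎

## 7 Approximating circuits, monotone functions and constant-depth circuits

**Corollary 8** *Let $I\ge1$ and $0<\epsilon<1$. For every boolean $f$ with $\mathrm{Inf}(f)\le I$, there is a circuit $h$ of size $2^{O(I/\epsilon)}$ with $\mathrm{dist}(f,h)\le\epsilon$.*

*Proof.* By Friedgut's theorem [9], $f$ is within $\epsilon/12$ of a function of a set $J$ of $2^{O(I/\epsilon)}$ variables. Fix the variables outside $J$ at random. The resulting projection of $f$ has expected distance at most $\epsilon/6$ from $f$, and expected total influence at most $I$. By Markov's inequality, some projection has distance at most $\epsilon/2$ and total influence at most $3I$. Apply Theorem 4 to this projection, as a function of $J$, with error $\epsilon/2$. ∎

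A standard example shows that the exponent is optimal in both results when $I\ge2$, $\epsilon\le1/32$ and $n\ge I/\epsilon$. Choose an integer $c$ with $8\epsilon\le2^{-c}<16\epsilon$, and let $k=\lfloor I/(32\epsilon)\rfloor$. Take the conjunction of $c$ variables with a random function of $k$ other variables. Its total influence is at most $1+k2^{-c}\le I$. A learner that makes fewer than $2^{k-1}$ queries has expected error at least $2\epsilon$. A circuit with error $\epsilon$ must compute the random function on $7/8$ of its inputs, which by counting almost always requires size $2^{\Omega(k)}$.

Monotone functions have total influence at most $\sqrt n$ [5]. Circuits of size $M$ and depth $d\ge2$, with AND and OR gates of unbounded fan-in, have total influence $O(\log M)^{d-1}$ [3]. Theorem 4 therefore gives the following.

**Corollary 9** *With membership queries, and to error $\epsilon$ under the uniform distribution:*

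*(a) monotone boolean functions are learnable in time $2^{O(\sqrt n/\epsilon)}$;*

*(b) circuits of size $M$ and depth $d\ge2$ are learnable in time $2^{O(\log M)^{d-1}/\epsilon}\,\mathrm{poly}(n)$.*

The algorithm of Bshouty and Tamon [5] for monotone functions needs only random examples, but takes time $n^{O(\sqrt n/\epsilon)}$. For constant $\epsilon$, part (a) matches the lower bound of $2^{\Omega(\sqrt n)}$ queries [2]. For constant $\epsilon$ and $d$, part (b) removes a factor $\log\log M$ from the exponent given by Tal's Fourier concentration bound [22]. For $d=2$ a stronger result was already known [14].

## 8 Open problems

The Fourier entropy-influence conjecture is not settled by our results. Our construction alternates Fourier expansion with nonlinear operations, and it gives no bound on the number of characters needed to approximate the target. A weaker question is whether Corollary 8 holds for formulas in place of circuits.

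When the oracle is only close to a function of small influence, Theorem 4 loses a constant factor in the error. Can a hypothesis within an additive $\epsilon$ of the best function of total influence $I$ be found in time $2^{O(I)}\mathrm{poly}(n)$, for constant $\epsilon$?

Finally, we use randomness both for the partition and for the samples. We do not know whether a deterministic algorithm can achieve the same running time.
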